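# THE COST OF CHOOSING REPRESENTATIVE STATES FROM THE SAMPLE IN MARKOV TRANSITION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

Consider a stationary Markov chain in Euclidean space, with marginal law $\pi$ and transition density $p$ relative to $\pi$. Yakowitz (1979) estimated its transition function from the Voronoi cells of $n^{1/2}$ representative states, keeping the cells with at least $n^{1/3}$ observations. His theorem concerns states fixed in advance, but he recommended computing them from the empirical distribution of the same sample. We determine how far such a choice can be left unrestricted. If the chain mixes geometrically in $L^2$, its transition function is continuous in each argument, and $p\in L^{5/3}$, then every choice with shrinking cells is strongly consistent. The exponent $5/3$ cannot be lowered: for a random walk on a circle with $p\in L^q$ for all $q<5/3$, an explicit choice fails at every state, with probability 1. For a second walk, the failing choice is asymptotically optimal for the K-means criterion. Finally, for every chain whose kernel is bounded below by a multiple of $\pi$, we show that choosing an arbitrary partition from the empirical distribution contributes at most a term of order $E\min(1,p(X_1,X_2)/n)$ to the in-sample mean square error, and that some partition attains this order.

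*Key words and phrases.* Markov chain, data-dependent partition, selection bias, K-means, lower bound.

**1. Introduction.** Let $\{X_i\}_{i\ge1}$ be a stationary Markov chain on a Borel subset of $\mathbb R^d$, with kernel $P$, marginal law $\pi$ and transition function $F(y|x)=P(x,\{z:z\le y\})$. Let $H_n$ be the empirical distribution of $X_1,\dots,X_n$, and let $[a]$ be the integer part of $a$.

The estimator of Yakowitz [16] starts from $[n^{1/2}]$ representative states $c_j$. A state is *retained* if its closed Voronoi cell contains at least $[n^{1/3}]$ of $X_1,\dots,X_n$. Given $x$, one finds the nearest retained state, breaking ties by index. Then $F_n(\cdot|x)$ is the empirical distribution function of the successors of the observations in its cell. In the consistency theorem of [16], the $c_j$ do not depend on the data. Section 4 of that paper proposes instead, on heuristic grounds, to compute them from $H_n$ by approximately minimizing the K-means criterion

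$$J=\sum_{i\le n}\min_j\|X_i-c_j\|^2 .$$

In regression with independent pairs, a partition computed from the covariates cannot fit the noise. In a Markov chain the responses are themselves among the covariates, and $H_n$ conceals only their order. Our aim is to find when this concealment is enough.

Let $\mu$ be the law of $(X_1,X_2)$, and let $p$ be its density relative to $\pi^2=\pi\times\pi$. If $\mu$ has a singular part, we put $p=\infty$ on a $\pi^2$-null set carrying it. We write $\|\cdot\|_q$ for the norm of $L^q(\pi^2)$. The statement $p\in L^q$ means that there is no singular part and $\|p\|_q<\infty$. Two mixing conditions will be used:

$$\|P^kf\|_{L^2(\pi)}\le C\rho^k\|f\|_{L^2(\pi)}\quad\text{whenever }\textstyle\int f\,d\pi=0,\text{ for some }C\text{ and }\rho<1; \tag{1.1}$$

$$P(x,\cdot)\ge\delta\pi\quad\text{for all }x,\text{ for some }\delta\in(0,\tfrac12]. \tag{1.2}$$

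The second implies the first. The results are as follows.

(i) Suppose that (1.1) holds, $p\in L^{5/3}$, and $F$ is continuous in each argument. Then $F_n$ is strongly consistent however the states are computed from $H_n$, provided that the cells shrink (Theorem 1).

(ii) In the plane this is false with any smaller exponent, even under (1.2). Nor is it enough, without an integrability assumption, to minimize $J$ within a factor $1+o(1)$ (Theorem 2).

(iii) Under (1.2), the worst effect on the sum of squared errors of choosing a partition from $H_n$ is of the order

$$\kappa_n=E\min(n,p(X_1,X_2)).$$

Both the upper and the lower bound hold for each such chain (Theorem 3). In particular, all partitions with $o(n)$ cells have vanishing mean square stochastic error exactly when $\pi$ dominates $P(x,\cdot)$ for almost every $x$. Up to a null set, this is the domination hypothesis of [16].

For independent pairs, partitions depending only on the covariates are treated in [5, Chapter 6]. Lugosi and Nobel [8] and Nobel [10] allow dependence on the responses by limiting the combinatorial complexity of the partitions. For Markov chains, Sart [13] selects among dyadic partitions with a complexity penalty. Counting arguments of this kind cannot give (i). As Section 3 shows, one Voronoi cell among $n^{1/2}$ can cut out an arbitrary set of $n^{1/3}$ points on a circle. Moscovich and Rosset [9] study a different effect of unsupervised preprocessing, namely on cross-validation. Clustering a trajectory and then counting its transitions remains in use (see, for example, [6]), but we know of no earlier bounds for an unrestricted choice of cells from $H_n$.

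The proofs borrow several ideas. Lemma 1 concerns the likelihood ratio of an unordered sample. Its closest relative is the broken sample problem for independent pairs, where Bai and Hsing [3] and Jiao, Wu and Xu [7] bound the second moment when $p\in L^2$. We need the range below $L^2$. There we adapt the random ordering in Radhakrishnan's proof of Brégman's inequality [11], in the sequential sampling form described in [1]. Hiding one observation among independent ones, as in Lemma 2, is the privacy blanket idea of [4]. We also use regeneration [2], randomized response [15], and the control of selection bias by relative entropy [12].

**2. Consistency with representative states chosen from the sample.** A *rule* assigns to $H_n$, for each $n$, Borel sets $S_1,\dots,S_M$ called cells, where $M=M_n\le n$. Membership in a cell is assumed jointly measurable in the point and the sample. Cells may be empty, and in this section they may overlap. For a fixed Borel set $A$, put

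$$\xi_i=1_A(X_{i+1})-P(X_i,A),\qquad N_j=\sum_{i\le n}1_{S_j}(X_i),\qquad Z_j=\sum_{i\le n}1_{S_j}(X_i)\,\xi_i .$$

Thus $Z_j/N_j$ is the stochastic error in the $j$th cell. A rule for choosing representative states is *local at* $x$, along a given realization, if the largest distance from $x$ to an observation in the cell used for $F_n(\cdot|x)$ tends to 0.

THEOREM 1. *Suppose that* (1.1) *holds and $p\in L^q$, where $1<q<2$. For every rule, every $A$ and every $c>0$, with probability* 1,

$$\max\{|Z_j|/N_j:\ N_j\ge cn^{2-q}\}\to0, \tag{2.1}$$

*an empty maximum being* 0. *Suppose in addition that $q=5/3$ and that $F(y|x)$ is continuous in $x$ for each $y$. Then for every choice of representative states from $H_n$, with probability* 1,

$$\sup_y|F_n(y|x)-F(y|x)|\to0$$

*at every state $x$ at which the rule is local and $F(\cdot|x)$ is continuous.*

Take $p$ finite everywhere, and define

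$$\Lambda_n(x_1,\dots,x_n)=\prod_{i<n}p(x_i,x_{i+1}),\qquad L_n(x_1,\dots,x_n)=\frac1{n!}\sum_\sigma\Lambda_n(x_{\sigma(1)},\dots,x_{\sigma(n)}),$$

the sum being over permutations. The probability of any symmetric event is the integral of $L_n$ over it with respect to $\pi^n$. The following lemma holds on any standard Borel state space.

LEMMA 1. *If* (1.1) *holds and $p\in L^q$, $1<q<2$, then $\log L_n(X_1,\dots,X_n)=o(n^{2-q})$ with probability* 1.

PROOF. We have $\Pr[L_n<n^{-2}]\le n^{-2}$. By the Borel–Cantelli lemma, only an upper bound is needed.

*Step 1: a bound by row sums.* Given $x=(x_1,\dots,x_n)$, put $a_{ij}=p(x_i,x_j)+1/n$ for $i\ne j$, and $a_{ii}=1/n$. For a permutation $s$, define

$$r_i(s)=\frac1{n-1}\sum_{j\ne s(i)}a_{ij},\qquad W_x(s)=\prod_{i=1}^n\prod_{k=1}^n\left(\frac{a_{i,s(i)}}{a_{i,s(i)}+(k-1)r_i(s)}\right)^{1/n}.$$

We claim that $\sum_sW_x(s)\le1$. Visit the rows in uniformly random order, and let row $i$ choose an unused column $j$ with probability proportional to $a_{ij}$. Given the order, the outcome $s$ has probability $\prod_i a_{i,s(i)}/R_i$. Here $R_i$ is the sum of $a_{i,s(i')}$ over $i'=i$ and the rows $i'$ visited after $i$. The number $k$ of terms in this sum is uniform on $\{1,\dots,n\}$. Given $k$, the mean of $R_i$ is $a_{i,s(i)}+(k-1)r_i(s)$. Two applications of Jensen's inequality show that $s$ has probability at least $W_x(s)$, which proves the claim.

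Let $s_0$ be the cycle $i\mapsto i+1 \pmod n$, and put $V(x)=(n-1)!\,W_x(s_0)$. Permuting $x$ amounts to conjugating $s_0$, and each $n$-cycle is obtained $n$ times. So the average of $V$ over the permutations of $x$ is at most 1. Since $L_n$ is symmetric,

$$E[VL_n/\Lambda_n]\le\int VL_n\,d\pi^n\le1 .$$

With probability 1, therefore, $L_n\le n^2\Lambda_n/V$ for all large $n$. Write $p_{ij}=p(X_i,X_j)$. Using $\Lambda_n\le n\prod_ia_{i,s_0(i)}$ and $\prod_i\prod_kk^{1/n}=n!$, we obtain

$$\log L_n\le4\log n+\sum_{i=1}^n\frac1n\sum_{k=1}^n\log\Big(\frac{p_{i,s_0(i)}}k+\frac1n+\frac1{n-1}\sum_{j\le n,\,j\ne i}p_{ij}\Big). \tag{2.2}$$

Let $\psi(v)=v$ for $0\le v\le1$, and $\psi(v)=1+\log v$ for $v>1$. This function is increasing and subadditive, and

$$\log(u+v)\le u-1+\psi(v),\qquad u,v\ge0 .$$

Let $N=2^m$ and $N<n\le2N$. Divide time into consecutive blocks of length $b=m^2$. Call a pair $(i,j)$ *far* if its blocks are neither equal nor adjacent. In (2.2), collect the far terms and $1/n$ into $u$, and the other terms into $v$. This gives

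$$\log L_n\le4\log n+1+\psi(p_{n1})+A_m+A_m'+\frac{U_n}{n-1}, \tag{2.3}$$

where

$$A_m=\sum_{i\le2N}\frac1N\sum_{k\le N}\psi\Big(\frac{p_{i,i+1}}k\Big),\qquad A'_m=\sum_{\substack{i,j\le2N\\0<|i-j|<2b}}\psi\Big(\frac{p_{ij}}N\Big),\qquad U_n=\sum_{\substack{i,j\le n\\ \text{far}}}(p_{ij}-1).$$

*Step 2: the near pairs.* Put $\theta=q-1$ and $q'=q/\theta>2$, so that $p^\theta\in L^{q'}$. Let $\Pi f=\int f\,d\pi$. By (1.1) and Riesz–Thorin interpolation between $L^2$ and $L^\infty$, the norm of $P^k-\Pi$ on $L^{q'}(\pi)$ decays geometrically. For bounded $f(x,y)$,

$$Ef(X_1,X_{1+k})-\int f\,d\pi^2=\int p\cdot(P^{k-1}-\Pi)f\,d\pi^2,$$

where the operators act on $y$. By duality, $(X_1,X_{1+k})$ has a density $p^{(k)}$ satisfying

$$\|p^{(k)}-1\|_q\le C\rho_1^k,\qquad\rho_1<1. \tag{2.4}$$

In particular $Ep_{n1}^\theta$ is bounded, by Hölder's inequality. Hence $\psi(p_{n1})=O(\log n)$ with probability 1.

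Since $0<\theta<1$, we have $\int_0^\infty s^{\theta-1}\psi(v/s)\,ds=Cv^\theta$. The integrand decreases in $s$, so

$$\sum_{k\ge1}k^{\theta-1}\psi(v/k)\le Cv^\theta,\qquad\sum_mN^\theta\psi(v/N)\le Cv^\theta . \tag{2.5}$$

Changing the order of summation and using the first inequality gives

$$\sum_mN^{\theta-1}EA_m\le C\,E\sum_kk^{\theta-1}\psi(p_{12}/k)\le C\,Ep_{12}^\theta=C\|p\|_q^q .$$

For $j=i+k$ we have

$$E\psi(p_{ij}/N)\le\frac1N+\int\psi(p/N)\,|p^{(k)}-1|\,d\pi^2 .$$

For $j=i-k$ the same bound holds with the arguments of $p$ interchanged. The second inequality in (2.5), with (2.4), now gives

$$\sum_mN^{\theta-1}EA'_m\le C\sum_mm^2N^{\theta-1}+C\|p^\theta\|_{q'}\sum_k\|p^{(k)}-1\|_q<\infty .$$

Thus $A_m+A'_m=o(N^{1-\theta})=o(N^{2-q})$ with probability 1.

*Step 3: the far pairs.* Let $h_{st}$ be the sum of $p_{ij}+p_{ji}-2$ over $i$ in block $s$ and $j$ in block $t$. Since $p\ge0$, completing the last block gives

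$$U_n\le2b(n+b)+\sum_{s+2\le t\le\lceil n/b\rceil}h_{st}.$$

Split the sum into 16 parts according to the residues of $s$ and $t$ modulo 4. For one part, the blocks having either residue form runs of at most two blocks, separated by at least one block. The blocks $s$ and $t$ of any term lie in different runs. By the Markov property and (2.4), the joint law of the runs is within $CN\rho_1^b$ in total variation of the product of their laws. This is summable in $m$, so in bounding probabilities we may treat the runs as independent.

Both marginals of $p$ equal 1. Hence, for independent runs, the sums $\sum_sh_{st}$ are martingale differences in $t$. Given block $t$, their terms are independent with mean zero. The inequality of von Bahr and Esseen [14] states that $E|\sum d_k|^q\le2\sum E|d_k|^q$ for martingale differences and $1\le q\le2$. Apply it twice, along with Doob's inequality and the bound $E|h_{st}|^q\le Cb^{2q}$. The largest absolute partial sum in $t$ then has $q$th moment at most $CN^2m^{4q}$. It exceeds $N^{2/q}m^6$ with probability $O(m^{-2q})$. So, with probability 1, eventually

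$$U_n/(n-1)\le CN^{(2-q)/q}m^6=o(N^{2-q}).$$

Substitution in (2.3) finishes the proof. ∎

We next attach a noisy record of the response to each observation. Put

$$\alpha(y)=\tfrac14+\tfrac121_A(y),\qquad\beta(x)=\int\alpha(y)P(x,dy).$$

Given the chain, let the *tags* $B_i$ be independent Bernoulli variables with means $\alpha(X_{i+1})$, and put $Y_i=(X_i,B_i)$. Write $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$, and likewise for $\beta$. The law of $(Y_1,\dots,Y_n)$ is

$$\pi(dx_1)\Big[\prod_{i<n}P(x_i,dx_{i+1})\,\alpha_{b_i}(x_{i+1})\Big]\beta_{b_n}(x_n).$$

So $\{Y_i\}$ is a stationary Markov chain with marginal $\tilde\pi(dx,b)=\pi(dx)\beta_b(x)$ and kernel

$$\tilde P((x,b),(dx',b'))=P(x,dx')\,\frac{\alpha_b(x')}{\beta_b(x)}\,\beta_{b'}(x'). \tag{2.6}$$

Its density satisfies $p/3\le\tilde p\le3p$. It inherits (1.2), with $\delta/3$ in place of $\delta$. It also inherits (1.1), because $\tilde P^kf(Y_1)=E[P^{k-1}\bar f(X_2)|Y_1]$ with $\bar f(x)=\sum_bf(x,b)\beta_b(x)$.

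Let $\Pr^*$ be the law under which the $X_i$ are unchanged, but the tags are conditionally independent with means $\beta(X_i)$. Under $\Pr^*$ the tags behave as in ordinary regression. Finally, put

$$\tilde Z_j=\sum_{i\le n}1_{S_j}(X_i)(B_i-\beta(X_i))=\tfrac12Z_j+\sum_{i\le n}1_{S_j}(X_i)(B_i-\alpha(X_{i+1})). \tag{2.7}$$

This is a symmetric function of $Y_1,\dots,Y_n$.

PROOF OF THEOREM 1. Fix $\varepsilon>0$ and put $u_n=\varepsilon^2cn^{2-q}$. Let $\mathcal E_n$ be the event that $|\tilde Z_j|>\varepsilon N_j$ for some cell with $N_j\ge cn^{2-q}$. Hoeffding's inequality gives $\Pr^*[\mathcal E_n]\le2ne^{-2u_n}$.

Let $\tilde L_n$ be the analogue of $L_n$ for the tagged chain. On symmetric events, $\Pr$ and $\Pr^*$ have densities $\tilde L_n$ and $L_n$ relative to $\tilde\pi^n$. Therefore

$$\Pr[\mathcal E_n,\ \tilde L_n\le e^{u_n}L_n]\le2ne^{-u_n},$$

which is summable. Lemma 1, applied to both chains, shows that $\tilde L_n\le e^{u_n}L_n$ eventually. So only finitely many $\mathcal E_n$ occur. Given the chain, Hoeffding's inequality applies directly to the last sum in (2.7). That sum is therefore also eventually at most $\varepsilon N_j$ in absolute value, in all these cells. This proves (2.1).

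Now let $q=5/3$, and apply (2.1) to $A=\{z:z\le y\}$ for all rational $y$. For the cell used at $x$, the difference $F_n(y|x)-F(y|x)$ equals $Z_j/N_j$ plus the cell average of $F(y|X_i)-F(y|x)$. That average tends to 0 if the rule is local at $x$. Convergence on a dense set to a continuous distribution function is uniform, by Pólya's theorem. ∎

**3. An example on the circle.** Let $\Gamma$ be a circle of circumference 1 in the plane, identified with $\mathbb R/\mathbb Z$ by arc length, and let $\pi$ be uniform on $\Gamma$. Consider the stationary walk

$$X_{i+1}=X_i+D_i\pmod 1, \tag{3.1}$$

whose steps are independent with density $(1+g)/2$ on $(0,1)$. Here $g$ is one of the decreasing probability densities

$$g_1(z)=\text{const}\cdot z^{-3/5}\log(e/z),\qquad g_2(z)=\tfrac16z^{-5/6}.$$

Then $p(x,y)=(1+g(y-x))/2$, and (1.2) holds with $\delta=1/2$. The chain is irreducible and aperiodic, and $\pi$ dominates each $P(x,\cdot)$. The function $F(y|x)$ is continuous in $y$. It is continuous in $x\in\Gamma$ because translation is continuous in $L^1$. For $g=g_1$ we have $p\in L^q$ for every $q<5/3$.

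THEOREM 2. *Let $g$ be $g_1$ or $g_2$, and let $I_n$ be any nonrandom closed arcs of length $n^{-3/4}$. There is a rule for choosing $[n^{1/2}]$ representative states from $H_n$ which, with probability* 1, *is local at every $x\in\Gamma$ and satisfies*

$$\liminf_{n\to\infty}\ \inf_{x\in I_n}\ \sup_y|F_n(y|x)-F(y|x)|\ge\tfrac12 . \tag{3.2}$$

*If $g=g_2$, then also $J/\min J\to1$ with probability* 1, *the minimum being over all sets of $[n^{1/2}]$ points in the plane.*

If all the $I_n$ contain a given state, the error there stays large for all large $n$. If the $I_n$ are laid end to end, they cover each point infinitely often. Then, with probability 1, the estimator is inconsistent at every state.

PROOF. Let $G$ be the distribution function of $g$, and put

$$t_n=n^{-5/3}(\log n)^{-2},\qquad \ell_n=20n^{-2/3}/G(t_n).$$

For $g_1$ we have $\ell_n=O((\log n)^{-1/5})$, since $G(t)\ge tg(t)$. For $g_2$ we have $\ell_n=20n^{-7/18}(\log n)^{1/3}$. Let $K_n$ be the arc of length $\ell_n$ concentric with $I_n$.

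Call an observation $X_i$ *marked* if another of $X_1,\dots,X_n$ lies in $(X_i,X_i+t_n]$. The marked points can be read from $H_n$. We first prove three facts, each holding with probability 1. For this purpose, let each step be drawn from the uniform law or from $g$ according to a fair coin.

(a) *If $\Gamma$ is divided into $[n^{3/4}]$ equal arcs, each contains $(1+o(1))n^{1/4}$ observations, uniformly.* Given the coins, every $X_i$ is uniform, and the uniform steps cut the sample into independent stretches. Outside an event of probability $O(n^{-3})$, all stretches have length at most $4\log_2n$. Chernoff's inequality then bounds the probability of a relative deviation exceeding $n^{-1/10}$ in one arc by $2\exp(-cn^{1/20}/\log n)$. Sum over the arcs and over $n$.

(b) *Eventually $K_n$ contains at least $n^{1/3}$ marked points.* Let $i<n$ be even. Given $X_1,\dots,X_{i-1}$, the event $\{X_i\in K_n,\ D_i\le t_n\}$ has probability at least $\ell_nG(t_n)/4=5n^{-2/3}$. The number of these events therefore dominates a binomial variable with mean asymptotic to $\frac52n^{1/3}$. Apply Chernoff's inequality again.

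(c) *Only $o(n^{1/3})$ marked points $X_i$ have $D_i>t_n$.* Suppose that such a point is marked because of $X_j$. Whichever of $i,j$ is larger, the sum of the steps between them is at least $1/2$ and is within $t_n$ of an integer. Let $T(n,t)$ count the pairs of times up to $n$ with these two properties, with $t$ in place of $t_n$.

Consider a pair at lag $k$. If one of its steps is drawn uniformly, it is counted with conditional probability at most $2t$. The other case has probability $2^{-k}$. For the pair to be counted then, some step must be at least $1/(2k)$, and there $g\le2k$. So the pair is counted with probability at most $2t(1+2k^22^{-k})\le7t$. It follows that

$$\sum_m2^{-m/3}\,E\,T(2^{m+1},t_{2^m})\le C\sum_mm^{-2}<\infty .$$

Since $T$ increases in both arguments, (c) follows.

*The rule.* Take the first $k=[n^{1/3}]$ marked points along $K_n$. (If there are too few, or $n$ is too small for what follows, use any fixed states.) Form their union with $I_n$, and enlarge it to a closed neighborhood $\Delta$ in $\Gamma$. Make the enlargement so slight that no observation is added and $\Delta$ lies in the concentric arc $K_n'$ of length $2\ell_n$. Then $\Gamma\setminus\Delta$ consists of at most $k+1$ open arcs.

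Let $c_1$ be the centroid of the convex hull of $\Delta$. For each arc of $\Gamma\setminus\Delta$, take as a representative state the reflection of $c_1$ in the line through its endpoints. Points of that arc are strictly nearer to the reflection than to $c_1$. Points interior to $\Delta$ in $\Gamma$ are strictly nearer to $c_1$ than to any reflection.

Next take a grid of $M'=[n^{1/2}]-k-2$ equally spaced points on $\Gamma$. Delete those within arc distance $3\ell_n$ of $K'_n$, and use the rest as representative states. They are farther from each point of $\Delta$ than $c_1$ is. Fill any remaining places with points so distant that their cells miss $\Gamma$.

The observations in the cell of $c_1$ are exactly those in $\Delta$. So $c_1$ is retained, and it is the state used at every $x\in I_n$.

*Locality.* Every point of $\Gamma$ is within $e_n=C(\ell_n+n^{-1/2})$ of a representative state. The cells which are not retained hold at most $n^{5/6}$ observations altogether. By (a), every arc of length $n^{-1/7}$ eventually contains an observation from a retained cell. Hence all observations in the cell used at any $x\in\Gamma$ are within $n^{-1/7}+2e_n$ of $x$.

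*Inconsistency.* By (a), the cell of $c_1$ contains the $k$ chosen points and $O(n^{1/4})$ others. By (c), a proportion $1-o(1)$ of their successors lie in one arc of length $\ell_n+t_n$. They therefore lie in a strip $\{y:u<y_1\le v\}$ of width $2\ell_n$. The $\pi$-measure of such a strip tends to 0 uniformly. Since $g$ is integrable, so does its $P(x,\cdot)$-measure, uniformly in $x$. For a law on $\Gamma$, the mass of the strip is a difference of two values of the distribution function. This proves (3.2).

*The criterion $J$.* Let $M=[n^{1/2}]$. For any set of at most $M$ points on $\Gamma$, let $u(x)$ be the arc distance from $x$ to the set, and put $f=\min(u,1/(2M))^2$. Then

$$\int f\,d\pi\ge\int_0^{1/(2M)}2s(1-2Ms)\,ds=\frac1{12M^2},$$

with equality for $M$ equally spaced points. On each of the arcs in (a), $f$ oscillates by $O(n^{-3/4}/M)=o(M^{-2})$. Hence $\sum_if(X_i)=n\int f\,d\pi+o(1)$, uniformly in the set.

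Given $M$ points in the plane, project them radially onto $\Gamma$, sending the center to any point. If $r$ is the radius of $\Gamma$, the distance from $x$ to the original points is at least $r\sin(\sqrt{f(x)}/r)$. Thus $\min J\ge\frac1{12}-o(1)$.

The same calculation shows that the full grid of $M'\sim n^{1/2}$ points has criterion at most $\frac1{12}+o(1)$. For $g=g_2$, the observations whose nearest grid point was deleted number $O(n\ell_n)$, and each is within $O(\ell_n)$ of $c_1$. They contribute $O(n\ell_n^3)=o(1)$. So our states have $J\le\frac1{12}+o(1)$. ∎

The states in Theorem 2 are not exact minimizers of $J$. We do not decide whether exact minimizers, or the output of a particular K-means algorithm, can fail when $p\notin L^{5/3}$.

**4. Mean square efficiency.** From now on the cells form a partition of the state space. Put

$$Q_n=\sum_{j:N_j>0}Z_j^2/N_j .$$

Then $Q_n/n$ is the squared stochastic error of the cell averages, averaged over the observations. In regression with independent pairs and bounded responses, the corresponding sum has expectation $O(M)$, however the partition depends on the covariates.

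THEOREM 3. *Suppose that* (1.2) *holds. No continuity or domination is assumed.*

(a) *For every $n$, every $A$ and every rule giving a partition into $M$ cells,*

$$EQ_n\le2M+C\kappa_n,$$

*where $C$ depends only on $\delta$.*

(b) *Let $0<\pi(A)<1$. There is a rule, depending on $P$ and $A$, which gives a partition into at most $2\log_2n+5$ Borel cells and satisfies*

$$EQ_n\ge c\kappa_n\qquad\text{for all }n\ge n_0 .$$

*Here $c>0$ and $n_0$ depend only on $\delta$ and $\pi(A)$.*

Write $P=\delta\Pi+(1-\delta)R$. The kernel $R$ preserves $\pi$, and $R\le2P$. Generate the chain using independent coins $\epsilon_t$, $t\ge2$, with $\Pr[\epsilon_t=1]=\delta$. Draw $X_t$ from $\pi$ if $\epsilon_t=1$, and from $R(X_{t-1},\cdot)$ otherwise. The times with $\epsilon_t=1$ begin new *tours*. Given the coins, the tours are independent and every $X_t$ has law $\pi$. Each moment of the length of the tour containing a given time is bounded in terms of $\delta$.

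Let $h^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ be the squared Hellinger distance. The next lemma also holds on any standard Borel state space.

LEMMA 2. *Assume* (1.2), *and fix $i\le n$. Let $T_i$ be the multiset $\{X_t:t\le n,\ t\ne i\}$. Form $T_i'$ by replacing those of its members which follow $X_i$ in the same tour by new independent draws from $\pi$. Then the laws of $(X_i,T_i)$ and $(X_i,T_i')$ satisfy $h^2\le C\kappa_n/n$, where $C$ depends only on $\delta$.*

PROOF. Let $(U,V)$ have law $\nu(du,dv)=\pi(du)R(u,dv)$. Let $W_1,\dots,W_m$, where $m\le n$, be further independent draws from $\pi$. We first show that the laws of

$$(U,\{V,W_2,\dots,W_m\})\quad\text{and}\quad(U,\{W_1,\dots,W_m\})\qquad\text{satisfy}\quad h^2\le16\kappa_n/m. \tag{4.1}$$

The density of $\nu$ is $r=(p-\delta)/(1-\delta)$, with the same convention about $\infty$. Put $r'=r$ on $\{r\le m\}$ and $r'=0$ elsewhere, and let $s=\nu(r>m)$. List both multisets in random order. The second law is then $\pi^{m+1}$. The first is the sum of a measure of mass $s$ and the measure with density $L=m^{-1}\sum_jr'(u,w_j)$.

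Under $\pi^{m+1}$, the conditional mean of $L$ given $u$ is $1-s(u)$, where $0\le s(u)\le1$ and $\int s(u)\,\pi(du)=s$. Consequently

$$h^2\le2s+2\int(L-1)^2d\pi^{m+1}\le4s+\frac2m\|r'\|_2^2\le\frac4m\int\min(m,r)\,d\nu .$$

Since $r\le2p$ and $\nu\le2\mu$, this proves (4.1).

Now condition on the coins. Let $m-1$ be the number of times $t\ne i$ in $[2,n]$ with $\epsilon_t=\epsilon_{t+1}=1$. The states at these times are independent draws from $\pi$, independent of all other states. They serve as $W_2,\dots,W_m$.

Let $l$ be the number of states to be replaced, and replace them one at a time, starting from the last. When $V=X_t$ is replaced, take $U=X_{t-1}$. Given $U$, all the other variables then present are independent of $V$ and the $W_j$. So (4.1) applies to each replacement. The triangle inequality gives $h^2\le16l^2\kappa_n/m$, conditionally on the coins. By convexity, the unconditional laws satisfy

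$$h^2\le16\kappa_n(El^4)^{1/2}(Em^{-2})^{1/2}.$$

Counting only even times shows that $m\ge\max(1,m_0)$, where $m_0$ is binomial with parameters $[n/2]$ and $\delta^2$. Hence $Em^{-2}\le6E[1/((m_0+1)(m_0+2))]\le C/n^2$. ∎

PROOF OF THEOREM 3. (a) Apply Lemma 2 to the tagged chain of Section 2. It satisfies (1.2) with $\delta/3$, and its value of $\kappa_n$ is at most $3\kappa_n$. Thus $T_i$ and $T_i'$ now consist of tagged states. Put

$$\gamma_i(X_i,T_i)=E[B_i-\beta(X_i)\mid X_i,T_i],\qquad e_i=E\gamma_i^2 .$$

We claim that $e_i\le C\kappa_n/n$.

Let $\nu$ and $\nu'$ be the laws of $(Y_i,T_i)$ and $(Y_i,T_i')$, and let $f=(b-\beta(x))\gamma_i(x,T)$. Then $|f|\le1$, $\int f\,d\nu=e_i$ and $\int f^2d\nu\le e_i$. The multiset $T_i'$ is a function of $Y_1,\dots,Y_{i-1}$ and of variables independent of $(Y_1,\dots,Y_i)$. By (2.6), $B_i$ has conditional mean $\beta(X_i)$ given $Y_1,\dots,Y_{i-1},X_i$. So $\int f\,d\nu'=0$. Also $\int f^2d\nu'\le2e_i+2h^2$. The Cauchy–Schwarz inequality gives

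$$e_i^2\le2h^2\Big(\int f^2d\nu+\int f^2d\nu'\Big)\le2h^2(3e_i+2h^2).$$

Hence $e_i\le7h^2$, and the claim follows.

Let $\sigma$ be an independent uniform permutation. Let $\mathcal D$ be the relative entropy of the law of $(Y_{\sigma(1)},\dots,Y_{\sigma(n)})$ under $\Pr$ with respect to its law under $\Pr^*$. The permuted $X$'s have the same law under both. Reveal them first, and then reveal the tags in turn.

For $v\in[\frac14,\frac34]$, the relative entropy of Bernoulli$(u)$ with respect to Bernoulli$(v)$ is at most $\frac{16}3(u-v)^2$. So the $k$th term in the chain rule for $\mathcal D$ is at most $\frac{16}3$ times the mean square of a conditional expectation of $B_{\sigma(k)}-\beta(X_{\sigma(k)})$. This mean square can only increase if we also reveal $\sigma(k)$ and all the other tags. It then equals $n^{-1}\sum_ie_i$. Therefore $\mathcal D\le C\kappa_n$.

Let $\tilde Q_n=\sum_{j:N_j>0}\tilde Z_j^2/N_j$, a symmetric function of the $Y_i$. Under $\Pr^*$ and given the chain, the variables $\tilde Z_j/\sqrt{N_j}$ are independent, with moment generating functions at most $e^{t^2/8}$. Averaging over a normal $t$ with mean 0 and variance 2 bounds the conditional mean of each $\exp(\tilde Z_j^2/N_j)$ by $\sqrt2$. The variational inequality for relative entropy now yields

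$$E\tilde Q_n\le\mathcal D+\log E^*e^{\tilde Q_n}\le C\kappa_n+\tfrac12M\log2 .$$

By (2.7) and Jensen's inequality, $EQ_n\le4E\tilde Q_n$. This proves (a).

(b) Put $\lambda=\kappa_n/n$ and $\phi=\min(1,p/n)$. Then $\int\phi\,d\mu=\lambda$ and $n\|\phi\|_2^2\le\lambda$. For $|f|\le1$ and any kernel $K$ preserving $\pi$,

$$\int|f(x,y)|\,\pi(dx)(PK)(x,dy)\le n\|f\|_2^2+\lambda . \tag{4.2}$$

When $K$ is the identity, this follows by using $|f|p\le nf^2+p^2/(4n)$ on $\{p\le n\}$, and $|f|\le1$ elsewhere. In general, apply that case to $K|f|$, whose $L^2$ norm is at most $\|f\|_2$.

Let $\xi(x,y)=1_A(y)-P(x,A)$. By (1.2), $|\xi|\ge\eta$, where $\eta=\delta\min(\pi(A),1-\pi(A))$. Define

$$u=\phi\xi,\qquad\bar u(x,z)=\int u(x,y)P(z,dy),\qquad w_i=\sum_{t\le n,\ t\ne i}u(X_i,X_t)-\sum_{t\le n}\bar u(X_i,X_t).$$

Each $w_i$ is the same function of $(X_i,H_n)$. We show that it is nevertheless correlated with $\xi_i$.

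Apart from a function of $X_1,\dots,X_i$, the variable $w_i$ equals

$$\sum_{t=i}^n\big[u(X_i,X_{t+1})-\bar u(X_i,X_t)\big]-u(X_i,X_{n+1}).$$

The bracketed terms are martingale differences, so

$$Ew_i\xi_i=\int\phi\,\xi^2\,d\mu-E[\xi_i\,u(X_i,X_{n+1})].$$

If a tour begins in $[i+2,n+1]$, then $X_{n+1}$ is conditionally independent of $(X_i,X_{i+1})$. That event contributes nothing to the last expectation. Its complement has probability $(1-\delta)^{n-i}$. By (4.2) with $K=R^{n-i}$ and $f=\phi$, the complement contributes at most $2\lambda(1-\delta)^{n-i}$ in absolute value. For $n\ge4/(\delta\eta^2)$, therefore,

$$\sum_{i\le n}Ew_i\xi_i\ge\lambda(n\eta^2-2/\delta)\ge\tfrac12\eta^2\kappa_n . \tag{4.3}$$

To bound $Ew_i^2$, put $f=u-\bar u$. Then $|f|\le2$, $n\|f\|_2^2\le4\lambda$ and $\int f(x,y)\pi(dy)=0$. Also

$$w_i=\sum_{t\le n,\ t\ne i}f(X_i,X_t)-\bar u(X_i,X_i).$$

The last term has mean square at most $\int\phi\,d\mu=\lambda$.

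Given the coins and $X_i$, the sums over the tours not containing $i$ are independent with mean zero. A tour of length $l$ contributes at most $l^2\|f\|_2^2$ to the mean square, after averaging over $X_i$. These tours together contribute at most $Cn\|f\|_2^2\le C\lambda$.

If $t\ne i$ is in the tour of $i$, then given the coins, $(X_i,X_t)$ has law $\pi(dx)R^{|t-i|}(x,dy)$ or its transpose. Since $R\le2P$, inequality (4.2), applied to $f/2$ or its transpose, bounds the conditional mean of $f(X_i,X_t)^2$ by $16\lambda$. The sum over this tour thus has mean square at most $C\lambda$. Altogether,

$$\sum_{i\le n}Ew_i^2\le C\kappa_n . \tag{4.4}$$

Let $I$ be an independent uniform index in $\{1,\dots,n\}$, and put $\zeta(X_I,H_n)=E[\xi_I\mid X_I,H_n]$. By (4.3), (4.4) and the Cauchy–Schwarz inequality, $nE\zeta^2\ge c\kappa_n$.

Obtain $v$ by rounding $\zeta$ toward zero to one of the values $0$ or $\pm2^{-k}$, $0\le k\le\lceil\log_2n\rceil$. Then $2v\zeta-v^2\ge\frac34\zeta^2-n^{-2}$. Take as cells the level sets of $v(\cdot,H_n)$, of which there are at most $2\log_2n+5$. Since $Z_j^2/N_j\ge2aZ_j-a^2N_j$ for every real $a$,

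$$EQ_n\ge nE[2v\xi_I-v^2]=nE[2v\zeta-v^2]\ge\tfrac34c\kappa_n-1/n .$$

As $\kappa_n\ge\delta$, this proves (b). ∎

COROLLARY. *Assume* (1.2) *and $0<\pi(A)<1$, and consider rules giving partitions.*

(a) *$EQ_n/n\to0$ for every rule with $M_n=o(n)$ if and only if $P(x,\cdot)\ll\pi$ for $\pi$-almost every $x$.*

(b) *$EQ_n=O(n^{1/2})$ for every rule with at most $n^{1/2}$ cells if and only if $\Pr[p(X_1,X_2)>t]=O(t^{-1/2})$ as $t\to\infty$.*

PROOF. The ratio $\kappa_n/n$ tends to the mass of the singular part of $\mu$. Also $\kappa_n=\int_0^n\Pr[p(X_1,X_2)>t]\,dt\ge n\Pr[p(X_1,X_2)>n]$. Both statements now follow from Theorem 3. ∎

Theorem 3 also gives a precise form to the heuristic of [16]. Assume (1.2), fix $y$, and suppose that $F(y|\cdot)$ is Lipschitz on $\mathbb R^d$ with constant $L$. Choose any $M$ representative states from $H_n$, and partition by nearest state, breaking ties by index. Let $\hat F(y|X_i)$ be the proportion of the observations in the cell of $X_i$ whose successors are at most $y$. The sum of squared errors at the observations equals $Q_n$ plus the within-cell sum of squares of the values $F(y|X_i)$. The latter is at most $L^2J$. Hence

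$$E\,\frac1n\sum_{i\le n}\big(\hat F(y|X_i)-F(y|X_i)\big)^2\le\frac{L^2\,EJ+2M+C\kappa_n}{n}.$$

For given $M$, minimizing the K-means criterion minimizes this bound.
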